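# Optimal uncertainty intervals for natural effects in logistic models with bounded unmeasured confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a continuous exposure, a binary mediator and a binary outcome. Given an unmeasured confounder, the mediator and the outcome follow logistic models that are linear in the exposure, with non-zero slopes. The confounder shifts the intercepts by bounded amounts whose joint distribution is otherwise arbitrary. No instrument, proxy or repeated measurement is available. Given any fixed bounds on the slopes and shifts, we determine how short a uniformly valid uncertainty interval for a natural effect can be. For almost all slopes, and whenever the shifts have a density bounded below on some box, the optimal length from $n$ observations is $\exp\{-(\log n)^{1/r+o(1)}\}$. On a bounded exposure range, $r=3$ if the exposure is unconfounded, and $r=5$ if it is confounded through a third logistic model. On the whole line, with exposure tails no lighter than exponential, the values are $2$ and $3$. For badly approximable slopes, the upper and lower bounds differ only by a constant factor in the exponent. For rationally dependent slopes, under the same density condition, point identification fails. With an unconfounded exposure, we then bound the width of the identification interval without any sensitivity parameter.

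## 1 Introduction

Natural direct and indirect effects separate the part of a causal effect that passes through a mediator from the part that does not (Robins and Greenland, 1992; Pearl, 2001). Their usual identification rules out unmeasured confounding of three relations and adds a cross-world independence condition. Confounding that involves the outcome is especially hard to exclude, since randomizing the exposure leaves the mediator-outcome relation unprotected.

One response is to report bounds, with or without sensitivity parameters (Sjölander, 2009; Ding and VanderWeele, 2016; Ohnishi and Li, 2026). These do not shrink to a point as data accumulate. Another is to restore identification through proxies (Dukes et al., 2023), or through heteroscedasticity in partially linear models (Sun and Ye, 2020). For systems of binary equations, identification results typically use an excluded variable or a restriction on the joint law of the errors (Han and Lee, 2019; Khan et al., 2019).

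Doretti and Stanghellini (2024) ask what logistic models alone can deliver. They represent outcome-related confounding by an unknown shift $\psi$ on the logit scale, and obtain bounds and uncertainty intervals that do not depend on $\psi$. Their shift is a single number, common to all levels of the exposure and the mediator. This is a substantive restriction. For instance, as the mediator-outcome association vanishes, their bounds collapse to the observed odds ratios.

An unmeasured confounder produces shifts that vary between individuals and are dependent across equations. Logistic models of this kind are standard in sensitivity analysis (Rosenbaum and Rubin, 1983; Imbens, 2003). Zhang and Tchetgen Tchetgen (2019) leave the law of the confounder unrestricted. They remark that the sensitivity parameters may then still be technically identified, although very weakly. To our knowledge, neither an upper nor a lower bound is available on the rate at which causal effects can be learned when the law and the action of the confounder are both unknown.

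In this paper we give matching bounds for natural effects. We assume linear predictors with non-zero slopes and bounded shifts. The exposure is either unconfounded or follows a logistic model of its own, in which case all three relations may be confounded. We construct uncertainty intervals with finite-sample coverage whose length, for almost all slopes, decreases faster than every power of $1/\log n$. When the shifts have a density bounded below on some box, we prove that the exponent of this rate cannot be improved. In particular, no polynomial rate is attainable, even with known slopes. Our assumptions and those of Doretti and Stanghellini are not nested: we allow far more general confounding, while they allow arbitrary predictors.

Point identification at generic slopes is the elementary part. It uses the familiar algebraic independence of exponentials with rationally independent rates; see Gaillac and Gautier (2021, Example 2) for a use in random coefficient models. The closest quantitative work we know is by Coman and Poletsky (2010), who bound polynomials of given degree by their values on a curve $(e^z,e^{\alpha z})$. Here there is no bound on the degree, and the functions have singularities. We follow Donoho and Liu (1991) in reducing rates to a modulus of continuity, and Polyanskiy et al. (2017) in studying such a modulus by complex analysis. The main new step is the construction of nearly indistinguishable confounder distributions from a plurisubharmonic weight.

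Section 2 introduces the model. Section 3 treats the slopes at which only interval identification is possible. Section 4 contains the main theorem. Section 5 examines two of the assumptions, and Section 6 concludes. The remaining proofs are in the appendices.

## 2 Background

### 2.1 Notation and assumptions

Let $X$, $M$ and $Y$ be the exposure, mediator and outcome, within a fixed stratum of any observed covariates. Write $\sigma(t)=1/(1+e^{-t})$, $\sigma_1=\sigma$ and $\sigma_0=1-\sigma$. The exposure range $I$ is either a non-degenerate compact interval or $\mathbb R$. For $z\in I$, the counterfactuals are
$$
M(z)=1\{\varepsilon_M\le\gamma z+V\},\qquad Y(z,m)=1\{\varepsilon_Y\le\beta_mz+\psi_m\}. \tag{1}
$$
The shifts $V,\psi_0,\psi_1$ are functions of an unmeasured confounder $U$. The errors are standard logistic, and are independent of each other and of $(X,U)$. Thus the mediator effect may vary between individuals and interact with the exposure. We distinguish two cases.

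* **Case 1 (unconfounded exposure).** $X$ is independent of $U$ and takes values in $I$. Its density on $I$ is at least $ce^{-C|z|}$ for some $c,C>0$.
* **Case 2 (confounded exposure).** $P(X\le z\mid U)=\sigma(\alpha z+W)$ for $z\in I$, where $\alpha>0$ and $W$ is a further shift depending on $U$. If $X\notin I$, only the side of $I$ on which it falls is recorded.

A *structure* $S$ consists of the slopes and the joint law of the shifts. For $B\ge1$, the class $\mathcal S_B$ contains all structures with absolute slopes in $[1/B,B]$ and shifts in $[-B,B]$. We put $\mathcal S=\bigcup_B\mathcal S_B$.

Let $\theta(a,b)=P\{Y(a,M(b))=1\}$, and fix distinct $x,x^\star\in I$. The natural effects on the log odds-ratio scale are
$$
\mathrm{NDE}=\operatorname{logit}\theta(x,x^\star)-\operatorname{logit}\theta(x^\star,x^\star),\qquad
\mathrm{NIE}=\operatorname{logit}\theta(x,x)-\operatorname{logit}\theta(x,x^\star).
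$$
Their sum is the total effect, TE. On $\mathcal S_B$ these probabilities are bounded away from 0 and 1. All the rates below therefore hold also for risk differences and risk ratios.

For $m=0,1$, we collect slopes and shifts in vectors of dimension $d$:
$$
\begin{aligned}
&\text{Case 1:}&d&=2,&\lambda_m&=(\gamma,\beta_m),&Z_m&=(V,\psi_m);\\
&\text{Case 2:}&d&=3,&\lambda_m&=(\gamma,\beta_m,\alpha),&Z_m&=(V,\psi_m,W).
\end{aligned}
$$
A structure is *rich at $m$* if the law of $Z_m$ dominates a positive multiple of Lebesgue measure on some box. This condition is used only for lower bounds.

### 2.2 Point identification

For $s\in\mathbb R^d$, define
$$
F_{my}(s)=\begin{cases}E\{\sigma_m(s_1+V)\,\sigma_y(s_2+\psi_m)\}&\text{in Case 1},\\[2pt]
E\{\sigma_m(s_1+V)\,\sigma_y(s_2+\psi_m)\,\sigma'(s_3+W)\}&\text{in Case 2}.\end{cases}
$$
The data reveal this function along one line. In Case 1, $f_{my}(z)=F_{my}(z\lambda_m)$ equals $P(M=m,Y=y\mid X=z)$. In Case 2, $f_{my}(z)=\alpha F_{my}(z\lambda_m)$ is the joint density of $(X,M,Y)$ for $z\in I$. Natural effects depend on values off the line, because in the two cases
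$$
\theta(a,b)=\sum_mF_{m1}(\gamma b,\beta_ma),\qquad
\theta(a,b)=\sum_m\int_{\mathbb R} F_{m1}(\gamma b,\beta_ma,s_3)\,ds_3. \tag{2}
$$
A *resonance* of $\lambda\in\mathbb R^d$ is a non-zero $k\in\mathbb Z^d$ with $k\cdot\lambda=0$. For integer vectors we write $|k|=\sum_i|k_i|$.

**Proposition 1.** *The slopes are identified in $\mathcal S$. If neither $\lambda_0$ nor $\lambda_1$ has a resonance, then $\theta(a,b)$ is identified in $\mathcal S$ for all $a,b\in I$.*

The proof is in Appendix A.

## 3 Interval identification

For structures that are rich at both values of $m$, the condition in Proposition 1 is also necessary.

**Theorem 1.**

*(a) Let $S\in\mathcal S_B$ be rich at $m$, and let $k$ be a resonance of $\lambda_m$. Then some structure in $\mathcal S_B$ gives the same observed law as $S$, while its NDE and NIE differ from those of $S$ by at least $e^{-C|k|}$. The constant depends only on $B,x,x^\star$ and on the box and multiple in the definition of richness.*

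*(b) In Case 1, write $\beta_m/\gamma=p_m/q_m$ in lowest terms whenever this ratio is rational. Two structures $S,\tilde S\in\mathcal S$ with the same observed law satisfy*
$$
|\theta(x,x^\star)-\tilde\theta(x,x^\star)|\le
\sum_{m:\ \beta_m/\gamma\in\mathbb Q}\exp\left[-\frac14\max\left\{\frac{|p_m|}{\cosh\{\gamma(x-x^\star)\}},\frac{|q_m|}{\cosh\{\beta_m(x-x^\star)\}}\right\}\right]. \tag{3}
$$

See Appendices A and B for the proof. In Case 1, $\theta(x,x)$ and $\theta(x^\star,x^\star)$ are observed regression values, so (3) controls both natural effects. The bound does not involve $B$: it holds however large the bounded shifts may be.

## 4 Uncertainty intervals

Resonant slopes are dense, so Proposition 1 does not tell us what a finite sample can achieve. We need intervals that remain valid at resonant slopes and become short at the others.

Suppose that $n\ge2$ independent observations are available, with empirical law $P_n$. Fix $B$ and $\eta\in(0,1/2)$. Divide $I$, or $[-\log n,\log n]$ when $I=\mathbb R$, into $k_n=\lceil n^{1/4}\rceil$ cells of equal length. Let $\Lambda_n$ be the empirical law of $X$ in Case 1, and Lebesgue measure in Case 2. Retain each $\tilde S\in\mathcal S_B$ for which
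$$
\left|P_n(X\in A,M=m,Y=y)-\int_A\tilde f_{my}\,d\Lambda_n\right|\le\left\{\frac{2\log(8k_n/\eta)}{n}\right\}^{1/2} \tag{4}
$$
for every cell $A$ and all $m,y$. For a given effect, let $\mathrm{UI}_n$ be the smallest closed interval containing its values over the retained structures.

A vector $\lambda\in\mathbb R^d$ has *type* $\tau$ if, for some $c>0$, we have $|k\cdot\lambda|\ge c|k|^{-\tau}$ for all non-zero $k\in\mathbb Z^d$. Dirichlet's theorem forces $\tau\ge d-1$. By the Borel-Cantelli lemma, almost every vector has type $\tau$ for every $\tau>d-1$. Vectors of type $d-1$, such as $(1,\sqrt2)$ and $(1,2^{1/3},4^{1/3})$, are called *badly approximable*. Put
$$
\nu=\begin{cases}2&\text{if }I\text{ is compact},\\1&\text{if }I=\mathbb R,\end{cases}
\qquad\qquad\kappa=\frac{d-1}{\tau-d+2}.
$$

**Theorem 2.** *Consider the NDE or the NIE in either case, or the TE in Case 2. For every $n\ge2$, the interval $\mathrm{UI}_n$ has coverage at least $1-\eta$ throughout $\mathcal S_B$. If $S\in\mathcal S_B$ and both $\lambda_0$ and $\lambda_1$ have type $\tau$, there are $c,C>0$ such that the following hold.*

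*(a) With probability tending to one under $S$,*
$$
\operatorname{length}(\mathrm{UI}_n)\le\exp\{-c(\log n)^{1/(\nu\tau+1)}\}.
$$

*(b) If $S$ is rich at some $m$, then any intervals $\mathrm{UI}_n^{*}$ with coverage at least $1-\eta$ throughout $\mathcal S_B$ satisfy*
$$
\liminf_{n\to\infty}P_S\Big[\operatorname{length}(\mathrm{UI}^{*}_n)\ge\exp\{-C(\log n)^{1/(\nu\kappa+1)}\}\Big]\ge1-2\eta .
$$
*This remains true if coverage is required only at structures with the same slopes as $S$.*

The two parts are proved in Appendices C and D. As $\tau$ decreases to $d-1$, $\kappa$ increases to $d-1$, and the bounds meet.

**Corollary.** *Let $r=\nu(d-1)+1$. For almost all slopes, at every structure in $\mathcal S_B$ that is rich at some $m$, the optimal length in the sense of Theorem 2 is*
$$
\exp\{-(\log n)^{1/r+o(1)}\}.
$$
*If $\lambda_0$ and $\lambda_1$ are badly approximable, the optimal length at such a structure lies between $\exp\{-C(\log n)^{1/r}\}$ and $\exp\{-c(\log n)^{1/r}\}$.*

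| Relations that may be confounded | $I$ compact | $I=\mathbb R$ |
|---|---|---|
| Mediator-outcome (Case 1) | $r=3$ | $r=2$ |
| All three (Case 2) | $r=5$ | $r=3$ |

Table 1: The index of the optimal rate.

The interval does not use $\tau$. The bound $B$ need not be tight, since every valid choice gives the same index $r$.

The proof explains Table 1 as follows. Accuracy $e^{-K}$ requires the Taylor coefficients of $F_{m1}$, in the variables $e^{\pm s_i}$, up to a degree of order $K$. Along the observed line, these coefficients multiply exponentials whose rates are about $K^{-(d-1)}$ apart. To separate them, the observed curve must be continued to complex exposures with imaginary part up to $T\approx K^{d-1}$. There, an error $e^{-N}$ in the data grows to about $e^{-N/T^\nu}$. Since $N$ is of order $\log n$, the balance is $\log n\approx K^{r}$.

## 5 Role of the assumptions

Two constructions in Case 1 show that the logistic link and the restriction on the shifts both matter. Each perturbs the law of $(V,\psi_m)$ without changing its marginals, and each works for all non-zero slopes.

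First, replace $\sigma$ by the normal distribution function $\Phi$, with density $\phi$. The operator $\mathcal L=(\beta_m\partial_v-\gamma\partial_u+\beta_mv-\gamma u)\partial_v\partial_u$ annihilates functions of one variable, and
$$
\mathcal L\{\Phi(\gamma b+v)\Phi(\beta_ma+u)\}=\beta_m\gamma(a-b)\,\phi(\gamma b+v)\phi(\beta_ma+u).
$$
Let the structure be rich at $m$, and let $\chi\ge0$ be a smooth bump inside the box. Add a small multiple of $\mathcal L^*\chi$, where $\mathcal L^*$ is the formal adjoint, to the law of $(V,\psi_m)$. This preserves the observed law and changes $\theta(x,x^\star)$. Natural effects are thus never identified at a rich probit structure.

Second, keep the logistic link, allow unbounded shifts, and let $(V,\psi_m)$ be non-degenerate normal. If $g$ is a polynomial times a Gaussian function, the residue theorem gives
$$
\int\sigma(s+v)\{g(-v+\pi i)-g(-v-\pi i)\}\,dv=2\pi i\,g(s).
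$$
Applying this identity in both variables, we can write
$$
(\gamma t-\beta_ms)e^{-A(s^2+t^2)}=\iint\sigma(s+v)\sigma(t+u)\,p(v,u)\,dv\,du .
$$
Here $p$ is real, has zero marginals by Cauchy's theorem, and is $O\{(1+|v|+|u|)e^{-A(v^2+u^2)}\}$. For large $A$, a small multiple of $p$ can be added to the normal density. Again the observed law is preserved and $\theta(x,x^\star)$ changes. Boundedness therefore cannot be weakened to Gaussian tails.

## 6 Discussion

At almost all slopes, linear logistic models with bounded shifts yield uncertainty intervals that shrink to a point, even when all three relations are confounded. Theorem 2 also gives the cost. At rich structures with badly approximable slopes, accuracy $\epsilon$ requires $\log n$ to be of order $\{\log(1/\epsilon)\}^r$. A procedure that reports root-$n$ precision at these structures must owe it to further assumptions, or fail to cover somewhere in the model.

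The interval based on (4) is a theoretical construction, and we have not studied its computation or its length at realistic sample sizes. It relies on the linear logistic form holding exactly. We have not removed the $o(1)$ term for almost all slopes, nor found the best constants for badly approximable ones.

## Appendix A: Proofs of Proposition 1 and Theorem 1(b)

Throughout the appendices, $c$ and $C$ denote positive constants that may change between occurrences. The function $\sigma$ has period $2\pi i$ and poles at the odd multiples of $\pi i$. We have $|\sigma_m(t)|\le2$ when $|\operatorname{Re}t|\ge1$. When $|\operatorname{Im}t|\le\pi/2$, the value $\sigma_m(t)$ lies in the closed disc with diameter $[0,1]$. Also, $\sigma'=\sigma_0\sigma_1$.

Put $L=B(B+3)$. For real $z\le-L$, uniformly over $\mathcal S_B$,
$$
\log f_{my}(z)=\mu_{my}z+b_{my}+O(e^{z/B}),\qquad
\mu_{my}=\{(2m-1)\gamma\}_++\{(2y-1)\beta_m\}_++\alpha, \tag{5}
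$$
where $|b_{my}|\le C$ and $\alpha$ is read as 0 in Case 1. This follows from $\sigma(t)=e^{\min(t,0)}/(1+e^{-|t|})$. The slopes are Lipschitz functions of the $\mu_{my}$:
$$
\beta_m=\mu_{m1}-\mu_{m0},\qquad\gamma=\min_y\mu_{1y}-\min_y\mu_{0y},\qquad\alpha=\min_{m,y}\mu_{my}. \tag{6}
$$

Take $S,\tilde S\in\mathcal S_B$ and fix $m$. Write $\lambda=\lambda_m$, with components $\lambda_i$, and $D=F_{m1}-\tilde F_{m1}$. In the variables $w_i=\exp\{\operatorname{sign}(\lambda_i)s_i\}$, the function $D$ is holomorphic and bounded for $|w_i|\le e^{-B-1}$. Hence, for $\operatorname{Re}z\le-L$,
$$
D=\sum_{j\in\mathbb N_0^d}c_jw^j,\qquad|c_j|\le Ce^{(B+1)|j|},\qquad
D(z\lambda)=\sum_jc_j\exp\Big(z\sum_ij_i|\lambda_i|\Big). \tag{7}
$$

*Proof of Proposition 1.* The curves $f_{my}$ are real analytic, so equal observed laws give equal curves on $\mathbb R$. By (5) and (6) the slopes agree, and then $D(z\lambda)=0$. Without resonances, the rates in (7) are distinct, and only finitely many lie below any bound. The smallest rate with a non-zero coefficient would dominate as $z\to-\infty$. So all $c_j$ vanish, and $D=0$ by analyticity. Now apply (2). ∎

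*Proof of Theorem 1(b).* The preceding argument gives $D=0$ when $\beta_m/\gamma$ is irrational. Suppose that $\beta_m/\gamma=p/q$. The function $z\mapsto D(z\lambda)$ is holomorphic off a locally finite family of bounded horizontal segments, whose complement is connected. It therefore vanishes on that complement.

Let $t=\beta_m(x-x^\star)$ and $g(w)=D(\gamma x^\star,\beta_mx^\star+\log w)$ for $\operatorname{Re}w>0$. Both terms of $D$ lie in a disc of diameter one, so $|g|\le1$. Take $z=x^\star+2\pi il/\gamma$ with $l\in\mathbb Z$, and use periodicity. This shows that $g$ vanishes at every $|q|$-th root of unity $e^{i\vartheta}$ with $\cos\vartheta>0$. Dividing $g$ by the corresponding Blaschke factors gives
$$
|D(\gamma x^\star,\beta_mx)|=|g(e^t)|\le\prod_{\cos\vartheta>0}\left(\frac{\cosh t-\cos\vartheta}{\cosh t+\cos\vartheta}\right)^{1/2}
\le\exp\left\{-\frac{\sum_\vartheta(\cos\vartheta)_+}{\cosh t}\right\}.
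$$
For $|q|\ge2$, summing over all the roots gives $\sum(\cos\vartheta)_+=\frac12\sum|\cos\vartheta|\ge\frac12\sum\cos^2\vartheta\ge|q|/4$. The same lower bound is immediate for $|q|=1$. Exchanging the two arguments of $D$ gives the bound involving $p$. Summing over $m$ proves (3). ∎

## Appendix B: Perturbing the law of the shifts

Let $S\in\mathcal S_B$ be rich at $m$, with closed box $J_1\times\dots\times J_d$. Write $\{e^{-u}:u\in J_i\}=[y_i-\rho_i,y_i+\rho_i]$, and let
$$
\mathcal D_i=\{s\in\mathbb C:-e^s\notin[y_i-\rho_i,y_i+\rho_i]\}.
$$
This is the plane with a $2\pi i$-periodic family of horizontal slits removed. For $s\in\mathcal D_i$, define $\xi_i(s)$ by
$$
e^s+y_i=\rho_i(\xi_i+\xi_i^{-1})/2,\qquad|\xi_i|<1. \tag{8}
$$
As a function of $e^s$, this maps the Riemann sphere minus a segment conformally onto the unit disc. It sends $\infty$ to 0, and 0 to a point $\xi_i^\circ\in(0,1)$. For real $s$, we have $0<\xi_i(s)<\xi_i^\circ$.

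Put $\xi(s)=(\xi_1(s_1),\dots,\xi_d(s_d))$ and $\Theta(\xi)=\prod_i\xi_i(\xi_i^\circ-\xi_i)$. Then $0<\Theta(\xi(s))<1$ for real $s$, and on $\prod_i\mathcal D_i$,
$$
|\Theta(\xi(s))|\le C\exp\Big(-\sum_i|\operatorname{Re}s_i|\Big). \tag{9}
$$
For a polynomial $R$, let $\|R\|$ be the sum of the absolute values of its coefficients.

**Lemma 1.** *Fix $a,b\in\{x,x^\star\}$ and $s^\star\in\mathbb R^d$ with $(s_1^\star,s_2^\star)=(\gamma b,\beta_ma)$. For each real polynomial $R$ with $R(\xi(s^\star))=1$, there is $\tilde S\in\mathcal S_B$ with the same slopes as $S$ such that:*

1. *the laws of one observation differ in total variation by at most $C\sup_{z\in I}|R(\xi(z\lambda_m))|^2$;*
2. *$|\tilde\theta(a,b)-\theta(a,b)|\ge c\|R\|^{-3}$;*
3. *$\tilde\theta=\theta$ at the other three points of $\{x,x^\star\}^2$.*

*Proof.* On $J_i$, put $e^{-u}=y_i-\rho_i\cos\vartheta$ with $0\le\vartheta\le\pi$. For $j\ge1$, define $e_{ij}(u)=\pi^{-1}\sin j\vartheta$ on $J_i$, and $e_{ij}=0$ elsewhere. From $\sin\vartheta/(1-2\xi\cos\vartheta+\xi^2)=\sum_{l\ge1}\xi^{l-1}\sin l\vartheta$, we obtain
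$$
\int\sigma_0(s+u)e_{ij}(u)\,du=\frac{2\xi_i}\pi\int_0^\pi\frac{\sin j\vartheta\,\sin\vartheta}{1-2\xi_i\cos\vartheta+\xi_i^2}\,d\vartheta=\xi_i(s)^j.
$$
Letting $s\to-\infty$ gives $\int e_{ij}=(\xi_i^\circ)^j$.

Let $\bar a$ and $\bar b$ be the elements of $\{x,x^\star\}$ other than $a$ and $b$, respectively. Define
$$
Q(\xi)=\Theta(\xi)\,R(\xi)^2\,\{\xi_1-\xi_1(\gamma\bar b)\}^2\,\{\xi_2-\xi_2(\beta_m\bar a)\}^2=\sum_jQ_j\xi^j,
$$
and $p(u)=\sum_jQ_j\prod_ie_{ij_i}(u_i)$. Then $\int\prod_i\sigma_0(s_i+u_i)\,p(u)\,du=Q(\xi(s))$. Since $Q$ vanishes when $\xi_i=\xi_i^\circ$, the function $p$ integrates to zero in each variable.

In Case 2, replace $p$ by its antiderivative in $u_3$. This is still supported in the box and integrates to zero in $u_1$ and in $u_2$. Integration by parts shows that the preceding identity now holds with $\sigma'$ as its third factor.

In both cases $|p|\le C\|R\|^2$, so we may add $\epsilon p$ to the law of $Z_m$, with $\epsilon=c\|R\|^{-2}$. The law of $V$, or of $(V,W)$, is unchanged. Keeping the conditional law of $\psi_{1-m}$ given these variables defines $\tilde S$. The functions $F_{1-m,y}$ are unchanged, and
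$$
\tilde F_{my}(s)-F_{my}(s)=(-1)^{m+y}\epsilon\,Q(\xi(s)).
$$
Claim 1 follows because $\|R\|\ge1$. In Case 2 we use (9) to integrate over $z$, and note that the law of $X$ is unchanged. Claim 3 follows from (2) and the last two factors of $Q$.

For claim 2, we have $Q\ge0$ at real points and $Q(\xi(s^\star))\ge c$. This settles Case 1. In Case 2, the derivative of $R(\xi(s))$ in real $s_3$ is at most $C\|R\|$. Hence $Q\ge c$ on an $s_3$-interval of length $c/\|R\|$, and (2) gives the claim. ∎

*Proof of Theorem 1(a).* Write $k=k^+-k^-$ with positive and negative parts taken componentwise. By (8), $\xi_ie^{s_i}$ is a polynomial in $\xi_i$. Therefore
$$
R_0=(e^{k^+\cdot s}-e^{k^-\cdot s})\prod_i\xi_i^{|k_i|}
$$
is a polynomial in $\xi$ with $\|R_0\|\le e^{C|k|}$. It vanishes on the line $s=z\lambda_m$.

Take $(a,b)=(x,x^\star)$. If $d=2$ or $k_3=0$, then $k_1\ne0$ and $k\cdot s^\star=k_1\gamma(x^\star-x)$; we put $s_3^\star=0$ if $d=3$. Otherwise, choose $s_3^\star\in\{0,1\}$ so that $|k\cdot s^\star|\ge1/2$. In either case $|R_0(\xi(s^\star))|\ge e^{-C|k|}$. Apply Lemma 1 to $R_0/R_0(\xi(s^\star))$. ∎

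## Appendix C: Coverage and the upper bound

We use two classical results.

* **Two-constants theorem** (see Ransford, 1995). Let $E$ be a segment or disc in a domain. If $g$ is holomorphic, $|g|\le1$, and $|g|\le\epsilon\le1$ on $E$, then $|g|\le\epsilon^c$ on each compact subset of the domain. The exponent $c>0$ depends only on these sets. If $E$ is instead a boundary segment and $g$ is continuous up to the boundary, the exponent at a point can be taken to be the harmonic measure of $E$.
* **Ingham's inequality** (Ingham, 1936). If finitely many real numbers $t_j$ are at least $2\pi/T$ apart, then $\sum|a_j|^2\le CT^{-1}\int_{-T}^T|\sum a_je^{it_jt}|^2dt$, with an absolute constant $C$.

**Lemma 2.** *Let $S\in\mathcal S_B$, with $\lambda_0,\lambda_1$ of type $\tau$. For large $N$, every $\tilde S\in\mathcal S_B$ with $|f_{my}-\tilde f_{my}|\le e^{-N}$ on $I\cap[-N,N]$ for all $m,y$ satisfies*
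$$
\sup_{a,b\in I}|\theta(a,b)-\tilde\theta(a,b)|\le C\exp\{-cN^{1/(\nu\tau+1)}\}.
$$
*The constants do not depend on $N$ or $\tilde S$.*

*Proof. Step 1: complex exposures.* The difference $\delta=f_{my}-\tilde f_{my}$ is holomorphic and uniformly bounded on $\{\operatorname{Re}z<1-L\}\cup\{|\operatorname{Im}z|<1/B\}$. The two-constants theorem gives $|\delta|\le Ce^{-cN}$ on the segment $-L+i[-1,1]$. The Poisson kernel of the half-plane $\operatorname{Re}z<-L$ then gives
$$
|\delta(-L-u+it)|\le C\exp\{-cNu/(u^2+t^2+1)\},\qquad u>0. \tag{10}
$$

When $I=\mathbb R$, we also use the boundary segment $[-N,-L]$ of the two quadrants with vertex $-L$ in this half-plane. After mapping a quadrant to a half-plane by squaring, the harmonic measure of this segment at $-L-1\pm it$ is
$$
\frac1\pi\int_0^{(N-L)^2}\frac{2t\,dv}{(v-1+t^2)^2+4t^2}\ge\frac ct,\qquad1\le t\le N-L.
$$
The inequality follows by integrating over $0\le v\le t^2$ only.

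Put $K=N^{1/(\nu\tau+1)}$ and $T=C_0K^\tau$, where $C_0$ is fixed in Step 3. Then $T=o(N)$, $K\le\sqrt N$ and $N/T^\nu\ge cK$. For both kinds of range, we conclude that
$$
|\delta(-L-1+it)|\le Ce^{-cK},\qquad|t|\le T. \tag{11}
$$

*Step 2: slopes.* Apply (10) with $t=0$, at $u=c'\sqrt N$ and at $u+1$. By (5), both curves are at least $e^{-Cu}$ at these points. For small $c'$, their logarithms therefore differ there by at most $Ce^{-c\sqrt N}$. Subtracting (5) at the two points removes the intercepts. By (6), the slopes of $S$ and $\tilde S$ differ by at most $Ce^{-c\sqrt N}$.

For large $N$ the slopes thus have the same signs. When $\operatorname{Re}z=-L-1$, the gradient of $\tilde F_{m1}$ is bounded on the segment from $z\lambda$ to $z\tilde\lambda$. Replacing the slopes of $\tilde S$ by those of $S$ in (11) therefore costs at most $CTe^{-c\sqrt N}$. In the notation of (7),
$$
|D(z\lambda)|\le Ce^{-cK}\qquad\text{for }z=-L-1+it,\quad|t|\le T.
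$$

*Step 3: coefficients.* On this segment, $|w_i|=\varrho_i:=e^{-(L+1)|\lambda_i|}\le e^{-B-3}$. The terms of (7) with $|j|>K$ have total absolute value at most $Ce^{-K}$. The rates of the remaining terms are at least $cK^{-\tau}$ apart. For large $C_0$, Ingham's inequality gives $\sum_{|j|\le K}|c_j|^2\varrho^{2j}\le Ce^{-cK}$. There are $O(K^d)$ such terms, so $|D|\le Ce^{-cK}$ on the polydisc $|w_i|\le\varrho_i$.

*Step 4: return to real arguments.* Let $D_0=D$ in Case 1, and $D_0=D/\sigma'(s_3)$ in Case 2. Note that $\sigma'(s_3+W)/\sigma'(s_3)=e^W(1+w_3)^2/(1+e^Ww_3)^2$. Thus $D_0$, as a function of $w$, is holomorphic and uniformly bounded on $\mathcal U^d$, where
$$
\mathcal U=\{\operatorname{Re}w>0\}\cup\{|w|<e^{-B-1}\}\cup\{|w|>e^{B+1}\}
$$
is a domain in the Riemann sphere containing the compact set $[0,\infty]$. By the maximum principle, $|D_0|\le Ce^{-cK}$ on the polydisc of Step 3. The two-constants theorem, applied to one variable at a time, gives a bound of the same form on $[0,\infty]^d$. The lemma follows from (2) and $\int\sigma'=1$. ∎

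*Proof of coverage and of Theorem 2(a).* At the true structure, each difference in (4) is an average of independent centred variables in $[-1,1]$. Hoeffding's inequality and a union bound over the $4k_n$ inequalities give coverage. They also show that, with probability tending to one, all these differences are at most $(2\log n/n)^{1/2}$.

Put $N=c'\log n$, with $c'$ small. With probability tending to one, every cell meeting $[-N,N]$ has $\Lambda_n(A)\ge n^{-1/3}$. In Case 1 this follows from the density bound and Hoeffding's inequality. On these events, every retained $\tilde S$ satisfies
$$
\Big|\int_A(f_{my}-\tilde f_{my})\,d\Lambda_n\Big|\le C(\log n/n)^{1/2}.
$$
The curves are uniformly Lipschitz, and the cells have length $O(n^{-1/4}\log n)$. Hence $|f_{my}-\tilde f_{my}|\le n^{-1/7}\le e^{-N}$ on $I\cap[-N,N]$ for large $n$. Lemma 2 completes the proof. ∎

## Appendix D: The lower bound

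We use the extension theorem of Ohsawa and Takegoshi (1987), in the one-point form employed by Demailly (1992). If $\varphi$ is plurisubharmonic on the unit polydisc of $\mathbb C^d$ and $\varphi(\xi^\star)>-\infty$, there is a holomorphic function $\Psi$ with
$$
\Psi(\xi^\star)=1,\qquad\int|\Psi|^2e^{-\varphi}\le C_de^{-\varphi(\xi^\star)}. \tag{12}
$$
We keep the notation of Appendix B, and write $\lambda=\lambda_m$, with components $\lambda_i$.

**Lemma 3.** *Let $\lambda$ have type $\tau$, and let $s^\star\in\mathbb R^d$ not be a multiple of $\lambda$. For a large integer $K$, put $H=K^\kappa$ and $N=KH^\nu$. There is a real polynomial $R$ with*
$$
R(\xi(s^\star))=1,\qquad\|R\|\le e^{CK},\qquad\sup_{z\in I}|R(\xi(z\lambda))|\le e^{-cN},
$$
*where $c,C$ do not depend on $K$.*

*Proof. Step 1: separation.* Put $\omega_i=\lambda_i/\lambda_1$ and $\zeta(s)=(s_i-\omega_is_1)_{i=2}^d$, measured in the Euclidean norm. The observed line is $\zeta=0$. We claim that, for some $c_1\in(0,1]$,
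$$
|\zeta(l)|\ge c_1/K\qquad\text{for all non-zero }l\in\mathbb Z^d\text{ with }|l_1|\le H. \tag{13}
$$
We may assume that $|\zeta(l)|<1$. Then $l_1\ne0$ and $|l|\le C|l_1|$. By the pigeonhole principle, some non-zero integer vector $k$ has $k\cdot l=0$ and $|k|\le C|l_1|^{1/(d-1)}$. It follows that
$$
c|k|^{-\tau}\le|k\cdot\omega|\le|k|\,|\zeta(l)|/|l_1|.
$$
Therefore $|\zeta(l)|\ge c|l_1|^{1-(\tau+1)/(d-1)}=c|l_1|^{-1/\kappa}$, which proves (13).

*Step 2: a profile along the line.* Let $G$ be the Green function of $\mathcal D_1$ with pole at 0. Extended by zero on the slits, it is subharmonic on $\mathbb C\setminus\{0\}$. We first show that
$$
G(s)\le C_1/|s|. \tag{14}
$$
The function
$$
G^\circ(s)=\log\left|\frac{1-\xi_1(0)\xi_1(s)}{\xi_1(s)-\xi_1(0)}\right|
$$
is positive on $\mathcal D_1$, and harmonic except for unit logarithmic poles at $2\pi i\mathbb Z$. By minimality of Green functions, it dominates every finite partial sum of $\sum_{l\in\mathbb Z}G(s+2\pi il)$.

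Moreover, $G^\circ(s)\le C+\log^+(1/|e^s-1|)$. The right side has a uniformly bounded integral over vertical segments of length $2\pi$. Hence $\int_{\mathbb R}G(u+it)\,dt\le C$ for all real $u$. The area integral of $G$ over the disc with centre $s$ and radius $|s|/2$ is then at most $C|s|$. The sub-mean inequality gives (14).

Choose a smooth $\chi:[0,\infty)\to[0,1]$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Put $q(s)=-(C_1+1)KH\,\chi(|s|/H)$, whose Laplacian satisfies $|\Delta q|\le CK/H$. If $I=\mathbb R$, let $h=q$. If $I$ is compact, let $g=\min(G,1)$ and
$$
h=\begin{cases}-Ng,&|s|\le H,\\\max(-Ng,q),&|s|>H.\end{cases}
$$
In the compact case $N=KH^2$, so (14) gives $-Ng>q$ near $|s|=H$, and the two pieces agree there. The function $-Ng$ is subharmonic on $\mathcal D_1$. In both cases $h$ is therefore continuous and satisfies
$$
h\le0,\qquad h=0\text{ for }|s|\ge2H,\qquad\Delta h\ge-C_2K/H\text{ on }\mathcal D_1, \tag{15}
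$$
the last in the sense of distributions.

Let $E=\lambda_1I$ in the compact case, and $E=[-H/2,H/2]$ otherwise. There is $c_0>0$ such that, for large $K$, we have $h\le-c_0N$ within distance 1 of $E$. In the compact case this uses the positivity of $G$ on a fixed compact subset of $\mathcal D_1$.

*Step 3: a periodic weight.* Choose $\ell\le0$ on $\mathbb C^{d-1}$ that equals $\log|\zeta|$ near 0, is smooth elsewhere, and vanishes for $|\zeta|\ge c_1$. The function $(1+|\operatorname{Re}\zeta|^2)^{1/2}$ is strictly plurisubharmonic. Thus $\ell(\zeta)+C_3(1+|\operatorname{Re}\zeta|^2)^{1/2}$ is plurisubharmonic for a fixed large $C_3$. Define
$$
v(s)=\max\{\ell(K\zeta(s)),\,h(s_1)\},\qquad\bar v(s)=\sum_{l\in\mathbb Z^d}v(s+2\pi il).
$$
The function $v$ is non-positive and is supported in $\{|s_1|\le2H,\ |\zeta|\le c_1/K\}$. By (13), the translates of this set are disjoint. Near any point, at most one summand of $\bar v$ is non-zero.

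Let $A$ be the even convex function with $A(0)=A'(0)=0$ whose second derivative is $C_2K/H$ on $[-3H,3H]$ and zero elsewhere. Then $0\le A(t)\le CK|t|$. By (15), $h(s_1)+A(\operatorname{Re}s_1)$ is subharmonic on $\mathcal D_1$. Put
$$
\varphi=2d\Big[\bar v+C_3(1+K^2|\operatorname{Re}\zeta|^2)^{1/2}+A(\operatorname{Re}s_1)+C_4K\log|\Theta(\xi(s))|\Big].
$$
Near the support of a summand of $\bar v$, the sum of the first three terms is a maximum of two plurisubharmonic functions. Elsewhere it is a convex function of $\operatorname{Re}s$. The last term is pluriharmonic. So $\varphi$ is plurisubharmonic on $\prod_i\mathcal D_i$, and it has period $2\pi i$ in each variable. By (9), a fixed large $C_4$ ensures that $\varphi\le CK$ everywhere.

By periodicity, $\varphi$ is a function of $\xi$ on the unit polydisc minus $\{\Theta=0\}$. Being bounded above, it extends plurisubharmonically across this analytic set. Since $\operatorname{Re}\zeta(s^\star)\ne0$, we have $\bar v(s^\star)=0$ for large $K$. Hence $\varphi(\xi(s^\star))\ge-CK$.

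*Step 4: a function that is small on the line.* By (12), there is a holomorphic $\Psi$ with
$$
\Psi(\xi(s^\star))=1,\qquad\int|\Psi|^2e^{-\varphi}\le e^{CK},\qquad\int|\Psi|^2\le e^{CK}. \tag{16}
$$
For $t\in E$, consider
$$
\mathcal N=\{s:\ |s_1-t|\le\rho,\ \ |\zeta(s)|\le e^{-c_0N}/K\}.
$$
Here $\rho\le1$ is fixed and so small that $|\operatorname{Im}s_i|\le1$ on $\mathcal N$ for large $K$. The map $s\mapsto\xi(s)$ is injective on $\mathcal N$. Its real Jacobian is at least $e^{-CH}$ there, because $|\xi_i'(s_i)|\ge ce^{-|\operatorname{Re}s_i|}$ when $|\operatorname{Im}s_i|\le1$.

On $\mathcal N$, both arguments of the maximum defining $v$ are at most $-c_0N$. Thus $\varphi\le CK-2dc_0N$ on $\mathcal N$. The volume of $\mathcal N$ is at least $\exp\{-CK-2(d-1)c_0N\}$. The sub-mean inequality in the coordinates $(s_1,\zeta)$, together with (16), yields
$$
|\Psi(\xi(t\omega))|^2\le\exp\{C(K+H)-2c_0N\}\le e^{-c_0N},\qquad t\in E,
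$$
since $K+H=o(N)$.

*Step 5: passage to a polynomial.* By the last bound in (16), the Taylor coefficient of $\xi^j$ in $\Psi$ is at most $e^{CK}\prod_i(j_i+1)^{1/2}$ in absolute value. Keep the terms with all $j_i\le N^2$, and take the real parts of their coefficients. The resulting polynomial $R_1$ has $\|R_1\|\le e^{CK}$, because $N$ is a fixed power of $K$.

For real $s$, we have $0<\xi_i(s_i)<\xi_i^\circ<1$. At all such points, $R_1$ therefore differs from $\operatorname{Re}\Psi$ by at most $e^{CK-cN^2}$. So $R_1(\xi(s^\star))\ge1/2$, and $|R_1(\xi(t\omega))|\le e^{-cN}$ for $t\in E$.

Let $R$ be $\Theta^KR_1$ divided by its value at $\xi(s^\star)$. This multiplies the two upper bounds by at most $e^{CK}$, which finishes the compact case. If $I=\mathbb R$ and $|t|>H/2$, then (9) gives $|R(\xi(t\omega))|\le e^{CK-KH/2}\le e^{-cN}$, as $N=KH$. ∎

*Proof of Theorem 2(b).* For the NDE and NIE, take $(a,b)=(x,x^\star)$ in Lemma 1, with $s_3^\star=0$ in Case 2. For the TE in Case 2, take $(a,b)=(x,x)$ and $s_3^\star=\alpha x+1$. In each instance, $s^\star$ is not a multiple of $\lambda_m$.

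Choose the smallest $K$ for which the bound $e^{-cN}$ in Lemma 3 is at most $1/n$. Then $K\le C(\log n)^{1/(\nu\kappa+1)}$. Lemmas 1 and 3 give $S_n\in\mathcal S_B$ with the same slopes as $S$, whose effect differs from that of $S$ by at least $e^{-CK}$. The laws of one observation differ in total variation by $O(n^{-2})$. The laws of the whole sample therefore differ by $O(n^{-1})$.

An interval with coverage $1-\eta$ at both $S$ and $S_n$ contains both values of the effect with $P_S$-probability at least $1-2\eta-O(n^{-1})$. On that event its length is at least $e^{-CK}$. ∎
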